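\documentclass[10pt,journal,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tc}{\mathcal{T}_{\rm c}}
\newcommand{\Tp}{\mathcal{T}_{\rm p}}
\newcommand{\dist}{\operatorname{dist}}

\title{Repeated Multipliers and Pathological Sampling: Generic Minimax Laws for Nonlinear State Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how measurement noise of size $\delta$ propagates to the state of a smooth, periodically sampled, autonomous $n$-state system when repeated multipliers make its linearization unobservable. At a fixed point whose distinct multipliers are nonresonant, the geometric multiplicities and the number of outputs define an explicit odd integer $\kappa$. No smooth sensor and no fixed number of samples gives a local minimax error of smaller order than $\delta^{1/\kappa}$. Almost every sensor has the exact rate $\delta^{1/\kappa}$ or $\delta^{1/(\kappa+1)}$ once $2n$ scalar measurements are available. For one output and real multipliers of largest geometric multiplicity $r\ge2$, we have $\kappa=2r-1$ and both rates occur. Resonances are allowed in a companion Takens theorem: if no short periodic orbit has a root of unity as a multiplier, then $2n+1$ samples of almost every scalar sensor have a H\"older inverse of exponent $1/(4n-1)$ on a compact state set. Finally, for flows satisfying generic spectral conditions on a compact forward-invariant set, we classify all sampling periods simultaneously. With $2n+2$ samples of almost every scalar sensor, the error has order $\delta$, $\delta^{1/3}$, or $\delta^{1/4}$, except at multiples of half the period of a closed orbit, where every scalar sensor fails.
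\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two classical facts limit the observability of a sampled linear system. An eigenvalue of geometric multiplicity $r$ requires at least $r$ outputs \cite{Hautus}, and sampling creates such multiplicities when the period is a multiple of the half-period of an oscillatory mode \cite{KHN}. The nonlinear theorems of Aeyels and Takens \cite{Aeyels,Takens} reconstruct an $n$-dimensional state from $2n+1$ scalar samples. They avoid both obstructions by fixing the sampling times first and then taking generic dynamics. Injectivity can survive when the immersion property is lost \cite{SYC}, but injectivity alone gives no error rate. Quantitative embedding results address bi-Lipschitz conditioning \cite{Eftekhari,NgKutz} or stability at almost every state, with short periodic orbits excluded \cite{Spiewak}. H\"older inverses are known for generic linear projections \cite{HuntKaloshin}, whose coordinates can be perturbed independently of one another. Repeated Koopman eigenvalues have been studied as an obstruction to nonlinear observability \cite{Mesbahi}.

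The starting point of this work is Baranowski's analysis of singular sampling \cite{Baranowski}. It defines a reconstruction order $k$, corresponding to a minimax error of order $\delta^{1/k}$ under noise bounded by $\delta$. For a class of corank-one maps it proves that $k=3$, computes the leading constant, and derives a timing crossover with a regular side and a fold side. It proposes higher corank as the next problem. For an injective analytic map, the \L{}ojasiewicz inequality provides some finite exponent at any corank. It does not say which exponents a dynamical system produces, or whether a better sensor or more samples would improve them.

We answer these questions for periodic sampling under spectral nonresonance conditions. The order of a typical sensor is determined, to within one, by the linearized dynamics, even when those dynamics are unobservable. The mechanism is that Taylor terms of different degrees evolve at different rates, so one nonlinear output acts as a sequence of homogeneous sensors of degrees $1,2,3,\ldots$. Only odd degrees distinguish $x$ from $-x$. On an $r$-dimensional eigenspace of a real multiplier, the Borsuk--Ulam theorem therefore forces degree at least $2r-1$. A dimension count shows that degree $2r$ is typically enough.

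Throughout, a \emph{multiplier} is an eigenvalue of the linearized return map at a periodic point. A sampling period $T$ is \emph{pathological} if $\omega T\in\pi\Z$ for a nonreal eigenvalue $\sigma+i\omega$ at an equilibrium. We prove the following.
\begin{itemize}
\item \emph{A H\"older Takens theorem.} If no short periodic orbit has a root of unity as a multiplier, then $2n+1$ samples of almost every scalar sensor give error $O(\delta^{1/(4n-1)})$ on a compact set. Multiplicities, Jordan blocks, and other resonances are arbitrary. Any fixed number of further samples improves pairwise separation by at most a constant factor (Theorem~\ref{thm:holder}).
\item \emph{A multiplicity law at every corank.} At a nonresonant periodic point, an explicit odd integer $\kappa$ bounds the order of every sensor from below, and almost every sensor has order exactly $\kappa$ or $\kappa+1$. For a fixed number of outputs, $\kappa$ grows linearly with the multiplicity of a real multiplier, and as its square root for a nonreal one (Theorem~\ref{thm:multiplicity}).
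\item \emph{A classification of all sampling periods.} For a flow satisfying generic spectral conditions, one null set of scalar sensors is excluded for all periods together. With $2n+2$ samples, every period either defeats all scalar sensors or has order $1$, $3$, or $4$. The sign of one cubic invariant at each affected equilibrium decides between $3$ and $4$, and the count $2n+2$ is sharp (Theorem~\ref{thm:periods} and Proposition~\ref{prop:sharp}).
\item \emph{A two-sided timing law.} In the same setting, detuning a period of order $k\in\{3,4\}$ by a small $\varepsilon$ gives error comparable to $\min\{\delta/|\varepsilon|,\delta^{1/k}\}$. There is no fold side.
\end{itemize}

All rates hold up to constant factors. We do not compute leading constants, as \cite{Baranowski} does in its cubic case and \cite{BaranowskiSamples} does when counting the samples needed for minimax accuracy in linear systems.

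Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:multipliers} treats repeated multipliers, and Section~\ref{sec:periods} lets the sampling period vary. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\section{Sampled Reconstruction With Generic Sensors}
\label{sec:problem}

Let $M$ be a connected Riemannian manifold of dimension $n$, for example $\R^n$, and let $X\subset M$ be compact. Let $\Phi:M\to M$ be a diffeomorphism and $h:M\to\R^p$ a sensor. These objects are of class $C^\infty$. The map of $m$ consecutive samples is
\begin{equation}
F_m(x)=\big(h(x),h(\Phi x),\ldots,h(\Phi^{m-1}x)\big).
\end{equation}
Outputs carry the $\ell_\infty$ norm. For a pair of states we write $\Delta F=F(x)-F(x')$. The letters $c,C$ denote positive constants that may depend on the system, the sensor, and the number of samples. The notation $a\asymp b$ means $cb\le a\le Cb$.

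The minimax error over arbitrary estimators is
\begin{equation}
R_X^\star(F,\delta)=\inf_{\widehat x}\sup_{x\in X,\ \|e\|\le\delta}
\dist\big(\widehat x(F(x)+e),x\big).
\end{equation}
Let $d_F(\delta)$ be the largest distance between two states in $X$ with $\|\Delta F\|\le2\delta$. As in \cite[Prop.~1]{Baranowski}, this quantity controls the error:
\begin{equation}
\label{eq:pairwise}
\tfrac12d_F(\delta)\le R_X^\star(F,\delta)\le d_F(\delta).
\end{equation}
For the left inequality, two such states can produce the same noisy record. For the right one, return any state consistent with the record. All rates below refer to small $\delta$.

\begin{definition}[Order]
The map $F$ has \emph{order} $k$ at $\bar x$ if $\|\Delta F\|\ge c\dist(x,x')^k$ for all $x,x'$ near $\bar x$, and $\|\Delta F\|=O(t^k)$ along two smooth curves $x(t),x'(t)$ that leave $\bar x$ with different velocities.
\end{definition}

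Such a map has robust reconstruction order $k$ in the sense of \cite{Baranowski}. By \eqref{eq:pairwise}, $R^\star\asymp\delta^{1/k}$ on every small closed ball about $\bar x$.

We use genericity in the sense of prevalence \cite{SYC}. Embed $M$ in a Euclidean space, and let $\mathcal P$ be the space of $\R^p$-valued polynomials of a sufficiently large fixed degree. A property holds for \emph{almost every sensor} if, for every smooth $h_0$, it holds for $h_0+g$ for Lebesgue-almost every $g\in\mathcal P$. The proofs need only that $\mathcal P$ interpolates jets of a fixed order at a fixed number of points. We repeatedly use the following standard count.

\begin{lemma}[Dimension count]
\label{lem:count}
Let $a(y,g)\in\R^l$ be smooth in $y\in Y$ and affine in a finite-dimensional parameter $g$, where $Y$ is a manifold. Suppose that its rank in $g$ exceeds $\dim Y$ for every $y$ in a subset $Y_0$. Then $a(\cdot,g)$ has no zero in $Y_0$ for almost every $g$.
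\end{lemma}

\begin{IEEEproof}
Choose $\dim Y+1$ entries of $a$. Over the open set where they have full rank, their common zeros $(y,g)$ form a manifold of dimension one less than the parameter space. Its projection to that space is null. Finitely many choices cover $Y_0$.
\end{IEEEproof}

\section{Reconstruction at Repeated Multipliers}
\label{sec:multipliers}

Let $\bar x$ have least period $q$, and put $A=D\Phi^q(\bar x)$. If $A$ has an eigenvalue of geometric multiplicity greater than $pq$, then $DF_m(\bar x)$ has a kernel for every sensor and every $m$. This section describes what can still be recovered.

\subsection{A H\"older embedding theorem}

We first allow an arbitrary spectrum and require only that nearby points move. For integers $m,\theta\ge1$, consider the condition
\begin{equation}
\label{eq:displacement}
\dist(\Phi^jx,x)\ge c\dist(x,\bar x)^\theta,
\qquad 1\le j\le2m-2,
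\end{equation}
for $x$ near $\bar x$. It holds with $\theta=1$ if no eigenvalue of $A$ is a root of unity. Set
\begin{equation}
m_0=\lceil2n/p\rceil,\qquad K=\theta(2m_0-1).
\end{equation}
In a chart centered at $\bar x$, write $\rho=\max\{|x|,|x'|\}$.

\begin{proposition}[Local separation from $2n$ measurements]
\label{prop:local}
Suppose that \eqref{eq:displacement} holds with $m=m_0$. For almost every sensor,
\begin{equation}
\label{eq:local}
\|\Delta F_{m_0}\|\ge c\rho^{K-1}|x-x'|
\end{equation}
near $\bar x$, and for each $L\ge m_0$ one has $\|\Delta F_L\|\asymp\|\Delta F_{m_0}\|$ near $\bar x$. It suffices that the $K$-jet of $h$ along the orbit avoid a null set determined by the $K$-jet of $\Phi$ there.
\end{proposition}

\begin{theorem}[H\"older Takens theorem]
\label{thm:holder}
Let $mp\ge2n+1$, and suppose that \eqref{eq:displacement} holds at every $\bar x\in X$ of period at most $2m-2$. For almost every sensor,
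\begin{equation}
\boxed{\|\Delta F_m\|\ge c\dist(x,x')^{K},\qquad x,x'\in X.}
\end{equation}
Hence $R_X^\star(F_m,\delta)\le C\delta^{1/K}$. Moreover, $\|\Delta F_L\|\le C_L\|\Delta F_m\|$ on $X\times X$ for every $L$.
\end{theorem}

For $p=\theta=1$ we obtain $K=4n-1$. Appendix~\ref{app:holder} contains the proofs. Their main step uses the fact that pairs of states have $2n$ parameters, so their limiting configurations at $\bar x$ have at most $2n-1$. A typical sensor is nonzero on all of these configurations. Consequently, if the first $m_0$ output differences are small, the differences satisfy an approximate linear recurrence, and the later ones are small too.

\subsection{The multiplicity law}

\begin{definition}[Nonresonance]
Let $\mu_1,\ldots,\mu_s$ be the \emph{distinct} complex eigenvalues of $A$. We call $A$ \emph{nonresonant} if the numbers $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$, with $\alpha\in\Z_{\ge0}^s$ and $|\alpha|\le4n$, are pairwise different.
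\end{definition}

This places no restriction on multiplicities or Jordan blocks. For an eigenvalue $\mu$ of complex geometric multiplicity $r$, let $\nu(\mu)$ be the least positive integer $\nu$ such that
\begin{equation}
\label{eq:nu}
r\le
\begin{cases}
pq\,\nu,&\mu\in\R,\\
pq\,\nu(\nu+1)/2,&\mu\notin\R.
\end{cases}
\end{equation}
Define
\begin{equation}
\label{eq:kappa}
\boxed{\kappa=2\max_\mu\nu(\mu)-1.}
\end{equation}
For a fixed point, $\kappa=1$ is the Hautus requirement that every geometric multiplicity be at most $p$.

By Poincar\'e's finite-order normal form \cite[Ch.~5]{Arnold}, a nonresonant point has coordinates in which
\begin{equation}
\label{eq:normal}
\Phi^q(x)=Ax+O(|x|^{4n+1}).
\end{equation}
Let $H$ be the Taylor polynomial of degree $4n$ of $F_q$ in these coordinates, and let $H_l$ be its homogeneous part of degree $l\ge1$.

For real $\mu$, put $E_\mu=\ker(A-\mu I)$, and call the restrictions $H_l|_{E_\mu}$ the \emph{components} on $E_\mu$. For nonreal $\mu$, put $E_\mu=\ker[(A-\mu I)(A-\bar\mu I)]\subset\R^n$, and identify it with $\mathbb C^r$ so that $A$ is multiplication by $\mu$. The components are then the parts $H_{a,b}$ of $H|_{E_\mu}$ of degree $a$ in $u\in\mathbb C^r$ and degree $b$ in $\bar u$, with total degree $a+b\ge1$.

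\begin{theorem}[Multiplicity law]
\label{thm:multiplicity}
Let $A$ be nonresonant.
\begin{enumerate}
\item[(a)] For every smooth sensor, every $m$, and every $X$ containing a neighborhood of $\bar x$,
\begin{equation}
\boxed{R_X^\star(F_m,\delta)\ge c\,\delta^{1/\kappa}.}
\end{equation}
\item[(b)] For almost every sensor, all maps $F_m$ with $mp\ge2n$ have the same order $k$ at $\bar x$, and
\begin{equation}
\boxed{k\in\{\kappa,\kappa+1\}.}
\end{equation}
For these sensors, $k=\kappa$ exactly when the components of degree at most $\kappa$ separate the points of $E_\mu$ for every $\mu$ attaining the maximum in \eqref{eq:kappa}.
\item[(c)] Suppose that $p=q=1$, $\kappa\ge3$, and only real eigenvalues attain the maximum. Then each of the two orders occurs almost everywhere on a nonempty open set of Taylor polynomials $H$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:multiplicity} proves the theorem. Part (a) is an antipodal argument of the kind used for nonlinear widths \cite{DHM}.

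For $\Phi(x)=\mu x$ on $\R^n$, with $0<\mu<1$ and one output, the typical order is $2n-1$ or $2n$, and both occur when $n\ge2$. Thus the dimension-only bound $4n-1$ of Theorem~\ref{thm:holder} is within a factor of two of the best possible.

The required nonlinearity may also come entirely from the plant.

\begin{corollary}[Linear sensors]
\label{cor:linear}
Fix an invertible nonresonant matrix $A$ and $p\le n$. For almost every joint choice of $C_0\in\R^{p\times n}$ and of the Taylor coefficients of degrees $2,\ldots,4n$ of $\Phi(x)=Ax+\cdots$, the sensor $h(x)=C_0x$ gives order $\kappa$ or $\kappa+1$ at the origin whenever $mp\ge2n$.
\end{corollary}

\section{All Sampling Periods of a Generic Flow}
\label{sec:periods}

Let $f$ be a complete smooth vector field with flow $\varphi_t$, and let $h$ be scalar. In this section $m$ is fixed, and we write
\begin{equation}
F^T(x)=\big(h(\varphi_{jT}x)\big)_{j=0}^{m-1},\qquad T>0.
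\end{equation}

\begin{assumption}[Generic spectra]
\label{ass:flow}
The compact set $X$ is forward invariant, has nonempty interior, and has no equilibrium on its boundary. In addition:
\begin{enumerate}
\item[(i)] At each equilibrium in $X$, list the eigenvalues of $Df$, with multiplicity, as real numbers $\lambda_l$ and pairs $\sigma_j\pm i\omega_j$ with $\omega_j>0$. The $n$ numbers $\lambda_l,\sigma_j,\omega_j$ are linearly independent over $\mathbb Q$.
\item[(ii)] For each closed orbit in $X$, list its $n$ Floquet multipliers with multiplicity, including the trivial one. No quotient of two different entries is a root of unity.
\end{enumerate}
\end{assumption}

On a closed manifold $X=M$, these conditions hold for a residual set of vector fields by the Kupka--Smale argument \cite[Ch.~3]{PalisdeMelo}. Once periods and integer coefficients are bounded, there are generically only finitely many orbits and relations to consider, and local perturbations of the linear parts break each relation.

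Define the closed-orbit periods and the pathological periods by
\begin{equation}
\Tc=\{jP/2\},\qquad \Tp=\{j\pi/\omega\}.
\end{equation}
Here $j\ge1$ is an integer, $P$ ranges over the least periods of closed orbits in $X$, and $\omega$ ranges over the frequencies in (i).

Each pair $\sigma\pm i\omega$ carries a sign that does not depend on the sampling period. By (i), the vector field can be linearized through degree $4n$ at the equilibrium \cite[Ch.~5]{Arnold}. In these coordinates, restrict the Taylor polynomial of $h$ to the real invariant plane of the pair. For almost every sensor, completing a square gives linear coordinates $(w,z)$ on this plane with
\begin{equation}
\label{eq:cubicform}
\begin{gathered}
H_1=w,\qquad H_2=a_2z^2+a_0w^2,\\
H_3=b_3z^3+b_2z^2w+b_1zw^2+b_0w^3,
\end{gathered}
\end{equation}
and $a_2b_1b_3\ne0$. The coordinate $z$ is unique up to scaling, which preserves the sign of $b_1b_3$. We call the pair \emph{cubic} if $b_1b_3>0$ and \emph{quartic} if $b_1b_3<0$.

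\begin{theorem}[Classification of sampling periods]
\label{thm:periods}
Let Assumption~\ref{ass:flow} hold and let $m\ge2n+2$. For almost every scalar sensor, the following statements hold simultaneously for all periods.
\begin{enumerate}
\item[(a)] If $T\in\Tc$, then $F^T$ is not injective on $X$, and $R_X^\star$ does not tend to zero with $\delta$. This part holds for every scalar sensor and every $m$.
\item[(b)] If $T\notin\Tc\cup\Tp$, then $F^T$ is an injective immersion on $X$, and $R_X^\star(F^T,\delta)\asymp\delta$.
\item[(c)] If $T\in\Tp\setminus\Tc$, then $F^T$ is injective on $X$. Put $k=4$ if some pair with $\omega T\in\pi\Z$ is quartic, and $k=3$ otherwise. Uniformly for small $|\varepsilon|$ and $\delta$,
\begin{equation}
\label{eq:crossover}
\boxed{R_X^\star(F^{T+\varepsilon},\delta)\asymp
\min\Big\{\frac{\delta}{|\varepsilon|},\ \delta^{1/k}\Big\},}
\end{equation}
where the right side is $\delta^{1/k}$ at $\varepsilon=0$.
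\end{enumerate}
The constants may depend on $T$.
\end{theorem}

The obstruction in (a) is known \cite{SYC}. The theorem shows that it is the only obstruction to injectivity for all periods at once, and it determines the rate at every other period. The proof is in Appendix~\ref{app:periods}.

Three features differ from the case analyzed in \cite{Baranowski}. First, order four occurs under an open condition on the sensor, and its transition scale is $|\varepsilon|\asymp\delta^{3/4}$. Second, the generic cubic case lies outside the hypotheses of \cite[Thm.~1]{Baranowski}, which require $D^2F[v,v]\in\operatorname{Im}DF$ for the kernel direction $v$. Here $D^2F[v,v]=2a_2(\mu^{2j})_{j<m}$, where $\mu$ is the double multiplier. This sequence is independent of the linear modes because $\mu^2$ is not a multiplier. Third, \eqref{eq:crossover} is symmetric in $\varepsilon$. The fold-side ambiguity of the two-sample pendulum in \cite{Baranowski} is absent for a typical sensor with $2n+2$ samples.

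Treating all periods together costs exactly one sample more than the classical count.

\begin{proposition}[Sharp sample count]
\label{prop:sharp}
Let Assumption~\ref{ass:flow} hold and let $m=2n+1$. There is a nonempty $C^1$-open set of sensors, each of which makes $F^T$ noninjective on $X$ for some $T\notin\Tc\cup\Tp$.
\end{proposition}

\section{Analytic Examples}
\label{sec:examples}

\subsection{A planar focus: cubic and quartic laws}

Consider $\dot w=-w-z$, $\dot z=w-z$, with
\begin{equation}
h=w+z^2+(z^3+bw^2z)+w^3z,\qquad b\ne0.
\end{equation}
At $T=\pi$ the sampled dynamics are $-e^{-\pi}I$. For $m\ge4$, a Vandermonde matrix makes the samples linearly equivalent to the four homogeneous parts of $h$. The first three parts form an immersion away from the origin. The only pairs not separated by the first two are $(w,\pm z)$ with $z\ne0$. On such a pair, the remaining differences are
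\begin{equation}
2z(z^2+bw^2)\qquad\text{and}\qquad2w^3z.
\end{equation}
For $b>0$ the cubic difference never vanishes. For $b<0$ it vanishes on the pairs $(t,\pm\sqrt{-b}\,t)$, where the quartic difference is $2\sqrt{-b}\,t^4$. By the homogeneous estimate \eqref{eq:homogeneous} below, the orders are three and four, respectively. Further samples at this period do not change them.

\subsection{Identical damped oscillators}

Take $r$ identical oscillators with eigenvalues $\sigma\pm i\omega$, $\sigma<0$, and any smooth coupling with zero constant and linear parts. Observe the $2r$ states through one output.

If $\omega T/\pi$ is irrational, there are two distinct nonreal multipliers, each of multiplicity $r$. If $\omega T\in\pi\Z$, they merge into one real multiplier of multiplicity $2r$. Both spectra are nonresonant. Theorem~\ref{thm:multiplicity} gives $\kappa=\sqrt{8r}+O(1)$ in the first case and $\kappa=4r-1$ in the second; see Table~\ref{tab:oscillators}.

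\begin{table}[t]
\centering
\caption{The integer $\kappa$ for $r$ identical oscillators and one output}
\label{tab:oscillators}
\begin{tabular}{lccccc}
\toprule
$r$&1&2&3&6&10\\
\midrule
$\omega T/\pi$ irrational&1&3&3&5&7\\
$\omega T/\pi$ an integer&3&7&11&23&39\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A resonant spectrum}

Nonresonance cannot be omitted from Theorem~\ref{thm:multiplicity}(b). For $n\ge3$, let
\begin{equation}
S_t=\operatorname{diag}(t,t,t^3,t^5,\ldots,t^{2n-3}),
\end{equation}
and take $\Phi=S_\mu$ with $0<\mu<1$. For a scalar sensor, \eqref{eq:kappa} gives $\kappa=3$.

Suppose that $\partial_ih(0)\ne0$ for $i\ge3$. Choose $(u_1,u_2)\ne0$ to cancel the coefficient of $t$ in $h(S_tu)$. Then choose $u_3,\ldots,u_n$ successively to cancel the coefficients of $t^3,t^5,\ldots,t^{2n-3}$. Since $\Phi^jS_t=S_{\mu^jt}$,
\begin{equation}
F_m(S_tu)-F_m(S_{-t}u)=O(t^{2n-1}),
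\end{equation}
while the two states are at distance comparable to $|t|$. The error is therefore at least $c\delta^{1/(2n-1)}$, although the largest multiplicity is two.

\section{Conclusion}
\label{sec:conclusion}

For a nonresonant nonlinear system, having fewer outputs than the Hautus test requires typically costs a definite noise exponent. Geometric multiplicities determine the reconstruction order to within one, and $2n$ scalar measurements attain it locally. For generic flows and almost every scalar sensor, $2n+2$ samples give order one, three, or four at every period that is not obstructed by a closed orbit.

Two limitations remain. A prescribed physical sensor, particularly one that respects a symmetry of the plant, may belong to the exceptional set. For resonant spectra without roots of unity, and $n\ge2$, we have located the worst typical order of a scalar sensor only between $2n$ and $4n-1$.

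\appendices

\section{Proof of the H\"older Takens Theorem}
\label{app:holder}

\subsection{An approximate recurrence}

The next lemma resembles the reduction of an ideal to as many generators as the ambient dimension \cite{NorthcottRees}. Here the generators are prescribed, and the sensor varies.

\begin{lemma}
\label{lem:recurrence}
Let $V$ be a finite-dimensional real normed space. Let $\ell_y\in V^*$ and $U_y\in\operatorname{End}V$ depend analytically on $y$ near $0\in\R^d$. For $H=(H^1,\ldots,H^p)\in V^p$, put
\begin{align}
\mathcal E_L(y)&=\max_{0\le j<L,\ i\le p}|\ell_y(U_y^jH^i)|,\\
s_m(y)&=\min_Q\|\ell_y\circ Q(U_y)\|.
\end{align}
The minimum is over real polynomials of degree less than $m$ with coefficient norm $\|Q\|_1=1$. If $mp\ge d$, then for almost every $H$ there is a punctured neighborhood of $0$ on which
\begin{equation}
s_m\le C\mathcal E_m,\qquad
\mathcal E_L\le C_L\mathcal E_m\quad\text{for every }L.
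\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $Y$ be the set of nonzero $y$ in a small closed ball for which the functionals $\ell_yU_y^j$, $j<m$, are independent. Let $W(y)$ be their span. The graph of $W$ over $Y$ is a relatively compact subanalytic subset of $\R^d\times\operatorname{Gr}_m(V^*)$ of dimension at most $d$.

For a nonempty set $\Gamma$ of this kind, $\overline\Gamma\setminus\Gamma$ is subanalytic and has smaller dimension than $\Gamma$ \cite{vdDM}. Hence the compact set $\mathcal W$ of limits of $W(y)$ as $y\to0$ is empty or has dimension at most $d-1$. For each $W\in\mathcal W$, the tuples $H$ annihilated by $W$ form a subspace of codimension $mp\ge d$. The union of these subspaces is therefore null.

Fix $H$ outside this union. By compactness, for every $y\in Y$ near zero there is a unit functional $w\in W(y)$ with $\max_i|w(H^i)|\ge c$. Write $w$ as a positive multiple of $\ell_yQ(U_y)$, with $\deg Q<m$ and $\|Q\|_1=1$. Then
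\begin{equation}
c\,s_m(y)\le c\|\ell_yQ(U_y)\|\le\mathcal E_m(y).
\end{equation}
For nonzero $y\notin Y$ we have $s_m(y)=0$. This proves the first inequality.

For the second, let $Q$ attain $s_m(y)$, and let $B\ge1$ bound $\|U_y\|$ on the ball. Factor $Q=Q_1Q_2$, where $Q_1$ is monic with all roots of modulus at most $2B$, and
\[
Q_2(t)=b\prod_\zeta(1-t/\zeta),\qquad|\zeta|>2B.
\]
The coefficients of $Q_1$ and $Q_2/b$ are uniformly bounded, so $\|Q\|_1=1$ gives $|b|\ge c$. Neumann series give $\|Q_2(U_y)^{-1}\|\le2^m/|b|$. Thus $\|\ell_yQ_1(U_y)\|\le Cs_m(y)$.

For $j<L$, divide $t^j$ by the monic polynomial $Q_1$. The quotient and remainder have coefficients bounded by $C_L$, and the remainder has degree less than $m$. Substituting $U_y$ yields $\mathcal E_L\le C_L(s_m+\mathcal E_m)$, which proves the claim.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:local}}

Choose disjoint charts at the $q$ orbit points. Let $V$ be the space of scalar $K$-jets along the orbit, represented by one polynomial in each chart. Let $U$ be composition with $\Phi$, truncated at degree $K$. For $y=(x,x')$ near $(\bar x,\bar x)$, put $\ell_y(g)=g(x)-g(x')$.

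Write $x_j=\Phi^jx$ and $x'_j=\Phi^jx'$. A Taylor remainder of order $K+1$ has derivative $O(\rho^K)$. Hence, for a smooth $g$ with jet $[g]$ and for bounded $j\ge0$,
\begin{equation}
\label{eq:remainder}
g(x_j)-g(x'_j)=\ell_y(U^j[g])+O(\rho^K|x-x'|).
\end{equation}
For $g\in V$, the implied constant is at most $C\|g\|$. We claim that
\begin{equation}
\label{eq:singular}
s_{m_0}(y)\ge c\rho^{K-1}|x-x'|.
\end{equation}

By symmetry, assume that $|x|=\rho$ and $x\ne x'$. Put $\eta=\rho^\theta$ and $\tau=\min\{|x-x'|,\eta\}$. Bounded iterates of $\Phi$ are bi-Lipschitz near the orbit. By \eqref{eq:displacement}, the points $x_j$, $|j|<m_0$, are thus at mutual distances at least $c\eta$. Given numbers $|b_j|\le1$, we construct a smooth $g$ with
\begin{equation}
\label{eq:interpolate}
\begin{aligned}
g(x_j)-g(x'_j)&=\tau b_j,&&0\le j<m_0,\\
\|D^ig\|&\le C\eta^{1-i},&&0\le i<2m_0.
\end{aligned}
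\end{equation}
Fix a small constant $c_1>0$.

If $|x-x'|\le c_1\eta$, use disjoint cutoffs of radius comparable to $\eta$ about the $x_j$, each equal to one at $x_j$ and $x'_j$. Multiply the $j$th cutoff by an affine function that vanishes at $x_j$ and equals $-\tau b_j$ at $x'_j$. Its slope can be taken bounded, because $|x_j-x'_j|\asymp\tau$. The sum satisfies \eqref{eq:interpolate}.

If $|x-x'|>c_1\eta$, take cutoffs $0\le\chi_i\le1$ of radius $c_2\eta$ about $x_i$, with $\chi_i(x_i)=1$ and $c_2\ll c_1$. For $g=\sum_{i<m_0}\beta_i\chi_i$, the required equations are
\begin{equation}
\label{eq:triangular}
(I-\Lambda)\beta=\tau b,\qquad\Lambda_{ji}=\chi_i(x'_j).
\end{equation}
If $\Lambda_{ji}\ne0$, then $\dist(x',x_{i-j})\le Cc_2\eta$. This is impossible for $i=j$, and it can hold for at most one value of $i-j$. So $\Lambda$ is strictly triangular with entries in $[0,1]$. Hence $|\beta|\le C\tau\le C\eta$, and \eqref{eq:interpolate} holds again.

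In each chart, replace $g$ by its Kergin interpolant at those nodes $z_0,\ldots,z_d$ among the $x_j,x'_j$ that lie in the chart. This polynomial agrees with $g$ at the nodes and is given by \cite{MicchelliMilman}
\[
P(z)=\sum_{i=0}^d\int D^ig\Big(\sum_{l\le i}t_lz_l\Big)
[z-z_0,\ldots,z-z_{i-1}]\,dt,
\]
where the $i$th integral is over the standard $i$-simplex. Since $d\le2m_0-1\le K$, we obtain $P\in V$ with $\|P\|\le C\eta^{2-2m_0}$.

Given $Q=\sum_{j<m_0}a_jt^j$ with $\|Q\|_1=1$, choose $b_j=\operatorname{sign}a_j$. Applying \eqref{eq:remainder} to $P$ and dividing by $\|P\|$ gives
\[
\|\ell_yQ(U)\|\ge c\tau\eta^{2m_0-2}-C\rho^K|x-x'|.
\]
Since $\tau\ge\eta|x-x'|/(2\rho)$ and $\eta^{2m_0-1}=\rho^K$, this proves \eqref{eq:singular} for small $\rho$.

Now apply Lemma~\ref{lem:recurrence}, with $2n$ parameters, to the jet of $h$. It gives $\mathcal E_{m_0}\ge c\rho^{K-1}|x-x'|$ and $\mathcal E_L\asymp\mathcal E_{m_0}$. The error in \eqref{eq:remainder} is therefore $O(\rho\,\mathcal E_{m_0})$, so $\|\Delta F_L\|\asymp\mathcal E_{m_0}$ near $\bar x$ for each $L\ge m_0$. The exceptional set depends only on $U$, and hence only on the $K$-jet of $\Phi$. \hfill$\blacksquare$

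\subsection{Proof of Theorem~\ref{thm:holder}}

Let $S\subset X$ be the set of points of period at most $2m-2$. It is compact, and it is discrete by \eqref{eq:displacement}, so it is finite.

Away from $S$ we use the usual rank argument \cite{SYC}. If $x\notin S$, the points $x_j$, $|j|<m$, are distinct. For any $x'\ne x$, the triangular system \eqref{eq:triangular}, with sufficiently small cutoffs, shows that $h\mapsto\Delta F_m$ has rank $mp$. For a unit tangent vector $v$ at $x$, the map $h\mapsto DF_m(x)v$ also has rank $mp$.

Pairs form a manifold of dimension $2n$, and unit tangent vectors one of dimension $2n-1$. Almost every sensor also separates the finitely many points of $S$. By Lemma~\ref{lem:count}, for almost every sensor $F_m$ is injective on $X$ and immersive on $X\setminus S$.

Compactness now gives $\|\Delta F_m\|\asymp\dist(x,x')$ outside any neighborhood of $\{(\bar x,\bar x):\bar x\in S\}$ in $X\times X$. Both assertions follow there, and Proposition~\ref{prop:local} proves them in a small such neighborhood. \hfill$\blacksquare$

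\section{Proof of the Multiplicity Law}
\label{app:multiplicity}

Nonresonance gives \eqref{eq:displacement} with $m=m_0$ and $\theta=1$, so $K\le4n-1$. By Proposition~\ref{prop:local}, it suffices to prove (b) for one large multiple of $q$ samples. The same suffices for (a), with arbitrarily large multiples, since discarding samples cannot increase $\|\Delta F\|$.

We may therefore replace $(\Phi,h,p)$ by $(\Phi^q,F_q,pq)$. The jets of $h$ along the orbit correspond linearly and bijectively to the jet of $F_q$ at $\bar x$, so null sets are preserved. From now on $q=1$, and we use the coordinates \eqref{eq:normal}.

An \emph{index} is a degree $l$ when $\mu$ is real, and an ordered pair $(a,b)$ when $\mu$ is nonreal. In the latter case, sets of indices are always closed under $(a,b)\mapsto(b,a)$. Because $H_{b,a}=\overline{H_{a,b}}$, a set $I$ of indices accounts for $p|I|$ real functions. The number of indices of odd degree at most $2\nu-1$ is $\nu$ in the real case and $\nu(\nu+1)$ in the nonreal case. Thus $\nu(\mu)$ is the least $\nu$ for which these indices account for at least $\dim_\R E_\mu$ real functions.

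\subsection{Antipodal pairs}

Fix $\mu$, and write $E=E_\mu$ and $\nu=\nu(\mu)$. The components of odd degree less than $2\nu-1$ give fewer than $\dim_\R E$ real odd functions. By the Borsuk--Ulam theorem, they have a common zero $u$ on the unit sphere of $E$.

Composition with $A$ multiplies each component by a scalar, and even components agree at $\pm tu$. Since $2\nu\le2n$, the remainder in \eqref{eq:normal} is of higher order, and
\begin{equation}
\label{eq:antipodal}
F_m(tu)-F_m(-tu)=O(t^{2\nu-1}).
\end{equation}
Choosing $\mu$ with the largest $\nu$ and using \eqref{eq:pairwise} proves (a).

\subsection{Separation of the modes}

Let $U$ be composition with $A$ on scalar polynomials of degree at most $4n$, and let $L\ge m_0$ be at least the dimension of that space. The differences $\Delta(h\circ\Phi^j)$ and $\Delta(H\circ A^j)$ agree up to $O(\rho^{4n}|x-x'|)$. By \eqref{eq:local}, for almost every $H$ and for $mp\ge2n$,
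\begin{equation}
\label{eq:model}
\|\Delta F_m\|\asymp\max_{j<L}\|\Delta(H\circ A^j)\|
\end{equation}
near zero.

Decompose complex polynomials by their multidegree $\alpha$ with respect to the complex generalized eigenspaces of $A$. On the part of multidegree $\alpha$, the only eigenvalue of $U$ is $\mu^\alpha$. These numbers are distinct, so the projection onto each part is a polynomial in $U$.

Let $G\supset E$ be the real generalized eigenspace of $\{\mu,\bar\mu\}$, with spectral projection $\pi$. The polynomial $H_l\circ\pi$ is a sum of multidegree parts of $H$. By the Cayley--Hamilton theorem, each $H_l\circ A^j\circ\pi$ is then a linear combination of the $U^iH$, $i<L$. Hence \eqref{eq:model} gives
\begin{equation}
\label{eq:block}
\|\Delta(H_l\circ A^j\circ\pi)\|\le C\|\Delta F_m\|
\end{equation}
for $l\le4n$ and $j<L$.

\subsection{Reduction to the eigenspace}

For nonreal $\mu$, give $G$ the complex structure in which $A-\mu I$ is nilpotent, and a Hermitian norm. For real $\mu$, use a Euclidean norm. Consider the compact space
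\[
\mathcal B(G)=\{(\xi,v,t):|v|=1,\ |\xi|^2+t^2=1,\ t\ge0\},
\]
where $\xi,v\in G$. A point with $t>0$ represents the pair $u=\xi+tv$, $u'=\xi-tv$. For a polynomial $g$, put
\begin{equation}
g[\xi,v,t]=\frac12\int_{-1}^1Dg(\xi+stv)v\,ds.
\end{equation}
This equals $(g(u)-g(u'))/(2t)$ for $t>0$ and $Dg(\xi)v$ for $t=0$.

Let $Z_k(G)\subset\mathcal B(G)$ be the compact set on which $(H_l\circ A^j)[\xi,v,t]=0$ for all $1\le l\le k$ and $j\ge0$. By Cayley--Hamilton, the equations with $j<L$ suffice. Scaling $(\xi,t)$ by $\lambda>0$ multiplies the $l$th expression by $\lambda^{l-1}$. If $Z_k(G)$ is empty, compactness therefore gives
\begin{equation}
\label{eq:homogeneous}
\max_{l\le k,\ j<L}\|H_l(A^ju)-H_l(A^ju')\|\ge c|u-u'|^k
\end{equation}
for $u,u'\in G$ near zero.

We claim that $Z_k(G)$ is empty whenever $Z_k(E)$ is. The set $Z_k(G)$ is mapped into itself by
\[
(\xi,v,t)\mapsto(A\xi,\ Av/|Av|,\ t|Av|),
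\]
followed by positive rescaling of the first and third entries. On $G$, write $A=\mu(I+N)$ with $N$ nilpotent. For $w\ne0$, the sum $(I+N)^jw=\sum_i\binom jiN^iw$ is dominated, as $j\to\infty$, by its last nonzero term. That term lies in $\ker N=E$. Hence every limit point of a forward orbit in $Z_k(G)$ lies in $Z_k(E)$, which proves the claim.

On $E$, different components have different multipliers. Thus $Z_k(E)$ is the common zero set of the expressions $g[\xi,v,t]$, where $g$ runs over the components of degree at most $k$.

\subsection{Counting equations}

\begin{lemma}
\label{lem:eigenspace}
For almost every $H$, the set $Z_{2\nu}(E)$ is empty, and $Z_{2\nu-1}(E)$ is either empty or contains a point with $t>0$.
\end{lemma}

\begin{IEEEproof}
Call an index \emph{active} at $(\xi,v,t)$ if $g[\xi,v,t]\ne0$ for some form $g$ of that degree or bidegree. Apart from conjugation, the components have independent coefficients. The rank of the equations in $H$ is therefore $p$ times the number of active indices.

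Let $\Sigma\subset\mathcal B(E)$ consist of the following points:
\begin{itemize}
\item those with $t>0$ and $u'=\zeta u$, where $|\zeta|=1$ and $\zeta\ne1$, so that $\zeta=-1$ in the real case;
\item in the nonreal case, those with $t=0$ and $v=\pm i\xi$.
\end{itemize}
All indices are active outside $\Sigma$. For $t>0$, inactivity means equality of the corresponding tensor powers of $u$ and $u'$, which forces $u'=\zeta u$ with $|\zeta|=1$. For $t=0$ and $v$ not a scalar multiple of $\xi$, take a product of linear or conjugate-linear forms in which exactly one factor vanishes at $\xi$, and that factor is nonzero at $v$. For $t=0$ and $v=\lambda\xi$, the derivative of $g$ is $l\lambda\,g(\xi)$ or $(a\lambda+b\bar\lambda)g(\xi)$. The scalar factor vanishes only if $a=b$ and $\lambda=\pm i$.

By Lemma~\ref{lem:count}, almost every $H$ has the following property: if $p|I|\ge\dim_\R E$, the components indexed by $I$ have no common zero on the unit sphere of $E$. We use this property to treat $\Sigma$.

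At a point of $Z_{2\nu-1}(E)\cap\Sigma$ with $t=0$, all odd components of degree at most $2\nu-1$ vanish at $v$. The same holds at every point of $Z_{2\nu}(E)\cap\Sigma$ in the real case. Both are excluded by the definition of $\nu$.

In the nonreal case, a point of $Z_{2\nu}(E)\cap\Sigma$ with $t>0$ gives $H_{a,b}(v)=0$ whenever $a+b\le2\nu$ and $\zeta^{a-b}\ne1$. For each $(a,b)$ of odd degree at most $2\nu-1$, at least one of $(a,b)$ and $(a+1,b)$ meets this condition. These pairs of indices are disjoint, so at least $\nu(\nu+1)$ components vanish at $v$. This is excluded as well.

Outside $\Sigma$, the equations for $Z_{2\nu}(E)$ have rank
\begin{align*}
2p\nu&\ge2r&&\text{if }\mu\in\R,\\
p(2\nu^2+3\nu)&\ge4r&&\text{if }\mu\notin\R.
\end{align*}
In both cases the rank exceeds $\dim\mathcal B(E)=2\dim_\R E-1$. Lemma~\ref{lem:count} shows that $Z_{2\nu}(E)$ is empty for almost every $H$.

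Finally, the real equations for $Z_{2\nu-1}(E)$ have full rank in $H$ on the manifold $\{t=0\}\setminus\Sigma$. By parametric transversality, for almost every $H$ each zero on this manifold is a regular zero of the restricted equations. The implicit function theorem continues it to small $t>0$. Zeros in $\{t=0\}\cap\Sigma$ were excluded above.
\end{IEEEproof}

We can now prove (b). Put $k_\mu=2\nu-1$ if $Z_{2\nu-1}(E)$ is empty, and $k_\mu=2\nu$ otherwise. In both cases $Z_{k_\mu}(G)$ is empty, so \eqref{eq:block} and \eqref{eq:homogeneous} give
\[
\|\Delta F_m\|\ge c|\pi(x-x')|^{k_\mu}.
\]
The spectral projections sum to the identity. Hence $\|\Delta F_m\|\ge c|x-x'|^k$ with $k=\max_\mu k_\mu$.

If $k_\mu=2\nu-1$, the curves in \eqref{eq:antipodal} attain this exponent. Otherwise Lemma~\ref{lem:eigenspace} provides $u\ne u'$ in $E$ at which all components of degree less than $2\nu$ agree, and then $F_m(tu)-F_m(tu')=O(t^{2\nu})$. So the order is $k$, and it lies in $\{\kappa,\kappa+1\}$. The stated criterion follows from the second assertion of the lemma.

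\subsection{Occurrence of both orders}

Let $p=1$, let $\mu$ be real, and let $\kappa=2r-1$ with $r=\dim E\ge2$.

Choose linear forms $\psi_1,\ldots,\psi_{2r-1}$ on $E$, any $r$ of which are independent, and put $H_l=\psi_l^l$. The $r$ odd powers separate points. At most $r-1$ forms vanish at $\xi\ne0$, and at most $r-1$ vanish at $v\ne0$, so some $DH_l(\xi)v$ is nonzero. This is the count used in real phase retrieval \cite{BCE}. Thus $Z_\kappa(E)$ is empty, which is an open condition. Making this choice on each eigenspace that attains the maximum gives order $\kappa$.

For the other order, take basis vectors $e_1,e_2$ of $E$, and put $H_1=x_1+x_2$ and $H_2=x_1^2+x_2^2$. For $l\ge3$, the forms $x_1^{l-1}\psi+x_2^{l-1}\psi'$, with $\psi,\psi'$ linear, have arbitrary differentials at $e_1$ and $e_2$. We can therefore make the covectors
\[
\big(DH_l(e_1),-DH_l(e_2)\big),\qquad1\le l\le2r-1,
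\]
a basis of the annihilator of $(e_1,e_2)$ in $(E\times E)^*$. Euler's identity then gives $H_l(e_1)=H_l(e_2)$ for $l\le\kappa$. The pair $(e_1,e_2)$ is a regular solution of these equations, so it persists under perturbation of $H$. This gives order $\kappa+1$ and proves (c). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:linear}}

Let $\Psi$ range over $4n$-jets tangent to the identity. The degree-$l$ term of $\Psi\circ A\circ\Psi^{-1}$ is $\Psi_l\circ A-A\Psi_l$ plus a polynomial expression in lower terms of $\Psi$. By nonresonance, the operator acting on $\Psi_l$ is invertible. So the passage from $\Psi$ to the jet of $\Phi$ is a polynomial bijection with polynomial inverse, and it preserves null sets.

In the normal coordinates, $H=C_0\Psi$. If $C_0$ has rank $p$, this is an affine surjection onto the jets with zero constant term and linear part $C_0$. By the last sentence of Proposition~\ref{prop:local}, the null set of polynomials $H$ excluded above depends only on $A$ and $p$, and it does not involve the constant term. Fubini's theorem completes the proof. \hfill$\blacksquare$

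\section{Proof of the Classification of Sampling Periods}
\label{app:periods}

The equilibria in $X$ are nondegenerate, so there are finitely many. By (ii), the trivial Floquet multiplier is simple. Each closed orbit is thus isolated among closed orbits of nearby period, so there are countably many. A closed orbit that meets $X$ lies in $X$. Write $\Phi=\varphi_T$, and call a point \emph{short} if its $\Phi$-period is at most $2m-2$.

\subsection{The closed-orbit obstruction}

Let $T\in\Tc$, and let $\gamma$ be a corresponding closed orbit. If $\Phi$ is the identity on $\gamma$, choose two points of this circle with equal values of $h$. Otherwise $\Phi$ is an involution of $\gamma$ without fixed points. The function $h-h\circ\Phi$ changes sign under $\Phi$, so it vanishes at some $x\in\gamma$. Then $F^T(x)=F^T(\Phi x)$. This proves (a).

\subsection{Injectivity for all other periods}

Let $T\notin\Tc$ and $x\ne x'$. If one of the two points is not short, the rank of $h\mapsto\Delta F^T$ is $m$, as in the proof of Theorem~\ref{thm:holder}. The triples $(x,x',T)$ have dimension $2n+1<m$, so Lemma~\ref{lem:count} excludes all of them at once. Almost every sensor also separates the equilibria.

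In the remaining case, both points are short and one of them, say $x$, lies on a closed orbit. Then $T$ is a rational multiple of the orbit's period, which leaves countably many choices. Since $T\notin\Tc$, the $\Phi$-period $q$ of $x$ is at least three.

If $x'$ is not on the $\Phi$-orbit of $x$, the first three sample differences are independent functionals of $h$. Such pairs lie in countably many manifolds of dimension at most two. If $x'=\Phi^ix$, the pairs lie in countably many curves. The first two sample differences are then independent, because $\{x,x'\}=\{\Phi x,\Phi x'\}$ would force $q\le2$. Lemma~\ref{lem:count} applies in both cases.

\subsection{Immersion}

If $x$ is not short and $v$ is a unit vector, then $h\mapsto DF^T(x)v$ has rank $m$. This exceeds the dimension $2n$ of the triples $(x,v,T)$.

Next fix one of the countably many choices of a closed orbit and a period $T\notin\Tc$ for which its points are short, with $\Phi$-period $q\ge3$. At a base point $x_0$, the matrix $D\Phi^q(x_0)$ is a power of the monodromy matrix. By (ii) it has distinct eigenvalues, and hence finitely many invariant subspaces.

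Suppose that the vectors $D\Phi^{ql}(x)v$, $l\ge0$, span a space of dimension $s$. Up to scaling of $v$, such pairs have the form $(\varphi_tx_0,D\varphi_t(x_0)w)$, with $w$ in the unit sphere of an $s$-dimensional invariant subspace. They are thus parametrized by finitely many manifolds of dimension $s$.

For $j<qs$, the vectors $D\Phi^j(x)v$ form $q$ independent families of size $s$, based at $q$ different points. The rank of $h\mapsto DF^T(x)v$ is therefore at least $\min\{m,qs\}>s$, and Lemma~\ref{lem:count} applies.

At an equilibrium, $Dh$ is nonzero on each complex eigenvector of $Df$ for almost every sensor. By (i), two eigenvalues have equal real parts only if they are conjugate. So $e^{TDf}$ has distinct eigenvalues unless $\omega T\in\pi\Z$ for one of its pairs. When they are distinct, a Vandermonde determinant shows that $F^T$ is immersive there. Together with compactness and \eqref{eq:pairwise}, this proves (b).

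\subsection{The order at a pathological period}

Fix one of the countably many $T\in\Tp\setminus\Tc$. Call an equilibrium \emph{singular} if $\omega T\in\pi\Z$ for one of its pairs $\sigma\pm i\omega$. By (i), each singular equilibrium has exactly one such pair. It gives a real multiplier $\mu=\pm e^{\sigma T}$ of geometric multiplicity two, and all other multipliers are simple.

We check nonresonance. Suppose that a product of integer powers of the distinct multipliers equals one. Taking moduli and using (i), the exponents of all real multipliers vanish, and those of each remaining conjugate pair are opposite, say $\pm n_j$. Taking arguments gives $T\sum_jn_j\omega_j\in\pi\Z$. Hence $\sum_jn_j\omega_j\in\mathbb Q\,\omega$, and (i) forces all $n_j=0$.

Theorem~\ref{thm:multiplicity} now applies with $\kappa=3$. In \eqref{eq:cubicform}, the distinct pairs not separated by $H_1,H_2$ are $(w,\pm z)$ with $z\ne0$. Their cubic difference is $2z(b_3z^2+b_1w^2)$. Thus the order is three if $b_1b_3>0$ and four if $b_1b_3<0$.

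The map $F^T$ is injective on $X$ and immersive away from the singular equilibria. With $k$ as in (c), it follows that
\begin{equation}
\label{eq:atT}
\|\Delta F^T\|\ge c\dist(x,x')^k\quad\text{on }X\times X,
\end{equation}
and a pair of curves in $X$ attains this exponent.

\subsection{Detuning}

Write $\varrho=\dist(x,x')$. Smoothness gives
\begin{equation}
\label{eq:perturb}
\|\Delta F^{T+\varepsilon}-\Delta F^T\|\le C|\varepsilon|\varrho.
\end{equation}
We claim that, for small $|\varepsilon|$ and all $x,x'\in X$,
\begin{equation}
\label{eq:linear}
|\varepsilon|\varrho\le C\|\Delta F^{T+\varepsilon}\|.
\end{equation}
Unless both points are near the same singular equilibrium, $\|\Delta F^T\|\ge c\varrho$, and the claim follows from \eqref{eq:perturb}.

Near a singular equilibrium, use the coordinates that linearize $f$ through degree $4n$. Let $J$ be the linear part of $f$, and let $H$ be the Taylor polynomial of $h$ of degree $4n$. Apply Lemma~\ref{lem:recurrence} on polynomials of degree at most $4n$, with
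\begin{gather*}
y=(x,x',\varepsilon),\qquad\ell_y(g)=g(x)-g(x'),\\
U_yg=g\circ e^{(T+\varepsilon)J}.
\end{gather*}
There are $2n+1\le m$ parameters. For almost every sensor and each $L$, we obtain
\begin{equation}
\label{eq:uniform}
\mathcal E_L\le C\mathcal E_m\le
C\|\Delta F^{T+\varepsilon}\|+C\rho^{4n}\varrho.
\end{equation}

Now let $\lambda_1,\ldots,\lambda_n$ denote all the complex eigenvalues of $J$, with eigen-coordinates $z_1,\ldots,z_n$. Write $H=\sum_\alpha c_\alpha z^\alpha$. Each linear coefficient $c_{e_i}$ is nonzero. Put
\[
Q_i(t)=\prod_{|\alpha|\le4n,\ \alpha\ne e_i}
\big(t-e^{(T+\varepsilon)\alpha\cdot\lambda}\big).
\]
This polynomial has bounded coefficients, and
\[
Q_i(U_y)H=c_{e_i}\,Q_i\big(e^{(T+\varepsilon)\lambda_i}\big)\,z_i.
\]
By the nonresonance just proved, at most one factor of $Q_i(e^{(T+\varepsilon)\lambda_i})$ vanishes at $\varepsilon=0$. This happens only for a member of the collapsing pair, and the factor then has modulus $2e^{\sigma(T+\varepsilon)}|\sin\omega\varepsilon|$. Hence $|\varepsilon|\,|\Delta z_i|\le C\mathcal E_L$ for all $i$, provided $L>\deg Q_i$.

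By \eqref{eq:local} at period $T$, we have $\rho^{4n}\varrho\le C\rho\|\Delta F^T\|$. Combining these bounds with \eqref{eq:perturb} and \eqref{eq:uniform} gives
\[
|\varepsilon|\varrho\le C\|\Delta F^{T+\varepsilon}\|+C\rho\,|\varepsilon|\varrho.
\]
For small $\rho$ the last term can be absorbed, which proves \eqref{eq:linear}.

Inequalities \eqref{eq:perturb} and \eqref{eq:linear} yield
\begin{equation}
\|\Delta F^{T+\varepsilon}\|\asymp\|\Delta F^T\|+|\varepsilon|\varrho.
\end{equation}
By \eqref{eq:atT}, a pair with $\|\Delta F^{T+\varepsilon}\|\le2\delta$ has $\varrho\le C\min\{\delta/|\varepsilon|,\delta^{1/k}\}$. Conversely, along the extremal curves, $\varrho\asymp t$ and $\|\Delta F^{T+\varepsilon}\|\le C(t^k+|\varepsilon|t)$. The latter is at most $2\delta$ when $t$ is a small constant multiple of the same minimum. Now \eqref{eq:pairwise} gives \eqref{eq:crossover}. Only countably many null sets of sensors have been excluded, so Theorem~\ref{thm:periods} follows. \hfill$\blacksquare$

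\subsection{Proof of Proposition~\ref{prop:sharp}}

The periods of closed orbits of a smooth vector field in a compact set have a positive lower bound \cite{Yorke}. Choose $T_0>0$ such that $(2n+2)T_0$ is smaller than every element of $\Tc\cup\Tp$. Take an interior point $x$ with $f(x)\ne0$, and put $x'=\varphi_{T_0/2}x$, which is also interior. The $4n+2$ sample points of $x$ and $x'$ are distinct.

Let $h$ vanish at all these points, with differentials still free. Then $(x,x',T_0)$ is a zero of the map $(x,x',T)\mapsto\Delta F^T\in\R^{2n+1}$. The rows of its Jacobian are
\[
\big(\beta_j,\ j\beta_j(\xi)\big),\qquad\xi=(f(x),f(x')),\qquad0\le j\le2n,
\]
where the covectors $\beta_j$ on $T_xM\times T_{x'}M$ can be prescribed arbitrarily.

Choose $\beta_0,\ldots,\beta_{2n-1}$ to be a basis with $\beta_0(\xi)\ne0$, and put $\beta_{2n}=\beta_0$. Subtracting the first row from the last leaves $(0,2n\beta_0(\xi))$, so the Jacobian is invertible. The zero therefore persists under $C^1$-small changes of $h$, with $x\ne x'$ in $X$ and $T\notin\Tc\cup\Tp$. \hfill$\blacksquare$

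\end{document}
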